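# Simulating One Random Count Matrix from Another within a Family of Negative Binomial Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a random count matrix can be transformed, without knowledge of the measure that generated it, into a matrix generated by the same measure with different row parameters. The row parameters are treated as known. For the gamma-Poisson and beta-negative binomial processes, sufficiency reduces the question to comparing two totals. For the gamma-negative binomial process, we show that the answer is weak majorization. Give a row with probability parameter $p$ the exposure $-\ln(1-p)$. One matrix can simulate another if and only if, for every $d\ge0$, it has at least as much exposure left after the $d$ largest exposures are removed from each. The transformation is explicit. When the criterion fails, every simulator has a total variation error, in the joint law of the measure and the matrix, that tends to one exponentially fast in the mass parameter of the gamma process. Among Poisson mixtures directed by a subordinator with jumps, the criterion is sufficient only for gamma mixing. If the row sums are fixed and the total mass of the measure is known, simulation is possible for every value of that mass exactly when a bin-covering condition holds. As an application, given bounds on the number of gamma-negative binomial rows and on their expected total count, using all the rows at equal depth is optimal for every prior and loss function.

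## 1 Introduction

### 1.1 Comparing count matrices

Anyone who collects a count matrix must divide a limited effort among its rows. A linguist may read many short documents or a few long ones, an ecologist may visit many sites or search a few thoroughly, and a biologist may add replicates or sequence more deeply. The better choice generally depends on the question being asked. Sometimes it does not, because the matrix collected under one plan can be turned into an exact draw of the matrix collected under the other.

Zhou, Padilla and Scott (2016) derived priors for count matrices from the gamma-Poisson or negative binomial process (NBP), the gamma-negative binomial process (GNBP), and the beta-negative binomial process (BNBP). A distinctive feature of their GNBP is that row $j$ has its own probability parameter $p_j$. The distribution of the number of columns depends on these parameters only through the sum of the quantities $q_j=-\ln(1-p_j)$. So does the distribution of the latent column totals that drive their prediction rule. This suggests asking whether $q_j$ can be moved from one row to another after the matrix has been observed.

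We show that it can, but only from a shorter row to a longer one. Together with binomial thinning, such moves account for every possible simulation of one GNBP matrix from another. The moves are carried out by a Markov chain whose rates do not involve the unknown weights of the features.

Two further results show how closely this property is tied to the GNBP. It fails when gamma mixing is replaced by any other subordinator with jumps. It also fails when one conditions on the row sums, as in the hierarchical Dirichlet process, where a bin-covering condition appears instead.

### 1.2 Connections with earlier work

Simulation in our sense is the comparison of experiments of Blackwell (1953); see Torgersen (1991). Majorization has long been used to compare linear designs, where the comparison passes through an information matrix (Pukelsheim, 1987; Stępniak, 1989). For sequencing data, the trade-off between depth and number of samples has been studied under particular criteria, including detection of differential expression (Rapaport et al., 2013), discovery of variants (Masoero et al., 2022), and Wasserstein error (Kim et al., 2024). Dadaneh et al. (2018) use the row parameters of the GNBP and BNBP to represent sequencing depth.

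The closest work on exact transformations of counts is data thinning (Neufeld et al., 2024; Dharamshi et al., 2023), which splits a sufficient statistic into independent parts. It covers Poisson counts and negative binomial counts with known dispersion parameter, and hence the NBP and BNBP. In the GNBP the dispersion parameter is the unknown, and column sums are not sufficient. To our knowledge, the Blackwell order has not been determined in this case.

We use three classical ideas. The negative binomial distribution is the law of a linear birth process with immigration (Kendall, 1948). Majorization of exponential rates orders the corresponding order statistics (Pledger and Proschan, 1971), which here means that it orders the number of rows containing a feature. That number is the statistic behind our necessity proof. Finally, Section A.4 adapts the standard separation argument for comparing experiments.

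Section 2 states the simulation criteria, and Section 3 applies them to the choice of row parameters. The three theorems are proved in the Supplementary Material.

### 1.3 Notation and background

**Random measures.** Let $G=\sum_k r_k\delta_{\omega_k}$ be a finite discrete measure on an uncountable complete separable metric space $\Omega$. Under the gamma process prior $G\sim\Gamma\mathrm{P}(G_0,1/c)$, the pairs $(r_k,\omega_k)$ form a Poisson process with intensity $\nu(dr)G_0(d\omega)$, where $\nu(dr)=r^{-1}e^{-cr}dr$ and $c>0$. The base measure $G_0$ is continuous, with mass $\gamma_0\in(0,\infty)$.

**Count matrices and simulators.** Given $G$, each atom receives a column of counts $\boldsymbol n_{:k}$. The matrix $\mathbf N$ consists of the finitely many nonzero columns, each labeled by its atom. A *design* specifies the rows and their parameters, which are known throughout. Primes refer to a second design, the target.

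A *simulator* is a Markov kernel that turns $\mathbf N$ into a labeled matrix $\widehat{\mathbf N}$. It may depend on the designs and on hyperparameters, but it has no access to $G$. One design *simulates* another if a single simulator gives $\widehat{\mathbf N}$ the conditional law of $\mathbf N'$ for every $G$. The simulated rows can then replace real ones alongside any further rows drawn from $G$.

**Distributions.** Write $(r)_n=r(r+1)\cdots(r+n-1)$. The distribution $\mathrm{NB}(r,p)$ has probability mass function (PMF) $(r)_np^n(1-p)^r/n!$, and $\mathrm{NB}(0,p)$ is the point mass at zero. A $\mathrm{SumLog}(l,p)$ variable is a sum of $l$ independent logarithmic variables with parameter $p$. We use the compound Poisson representation (see Zhou et al., 2016):

$$
l\sim\mathrm{Pois}(rq),\quad n\sim\mathrm{SumLog}(l,1-e^{-q})\quad\Longrightarrow\quad n\sim \mathrm{NB}(r,1-e^{-q}).\tag{1}
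$$

## 2 Simulation Criteria for Random Count Matrices

We begin with the two cases that sufficiency settles. We then treat the GNBP and two modifications of it.

### 2.1 The gamma-Poisson and beta-negative binomial processes

Let $n_{jk}\sim\mathrm{Pois}(a_jr_k)$ independently, so that the NBP is the case $a_j\equiv1$. A column sum is $\mathrm{Pois}(a_\cdot r_k)$, where a dot denotes summation over the rows. Multinomial splitting divides this sum into independent Poisson counts in any desired proportions, and any surplus can be discarded. Hence simulation is possible when $a_\cdot\ge a'_\cdot$.

In the BNBP the unknown measure has weights $p_k\in(0,1)$, and $n_{jk}\sim\mathrm{NB}(r_j,p_k)$. A column sum is $\mathrm{NB}(r_\cdot,p_k)$, and Dirichlet-multinomial splitting gives a simulator when $r_\cdot\ge r'_\cdot$. Both constructions are instances of data thinning.

Both conditions are also necessary. Letting the weight of a single atom tend to zero shows that a simulator must send the empty matrix to itself. The probability of an empty matrix therefore cannot decrease, which gives the stated inequalities.

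### 2.2 The gamma-negative binomial process

#### 2.2.1 The majorization criterion

To cover the NBP and GNBP together, we allow one Poisson row. A design is $\mathcal E=(a;q_1,\dots,q_J)$, with $a\ge0$, $J\geq 0$ and $q_1\ge\dots\ge q_J>0$. Given $G$, the counts are independent, with

$$
n_{0k}\sim\mathrm{Pois}(ar_k),\qquad n_{jk}\sim\mathrm{NB}(r_k,p_j),\qquad p_j=1-e^{-q_j}.
$$

The GNBP is the case $a=0$. By Section 2.1, an NBP matrix is equivalent to a design with $J=0$. We call $q_j$ the *exposure* of row $j$, and define the tail sums

$$
t_d=a+\sum_{j>d}q_j,\qquad d=0,1,\dots.
$$

An atom of weight $r$ has the column PMF

$$
P_r(\boldsymbol n)=e^{-rt_0}\,\frac{(ar)^{n_0}}{n_0!}\prod_{j=1}^J\frac{(r)_{n_j}\,p_j^{n_j}}{n_j!}.\tag{2}
$$

When $a=0$, only columns with $n_0=0$ are considered.

**Theorem 1.** *For two designs $\mathcal E$ and $\mathcal E'$, the following are equivalent.*

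*(i) $t_d\ge t'_d$ for every $d\ge0$.*

*(ii) There is a stochastic matrix $T$ such that $\sum_{\boldsymbol n}P_r(\boldsymbol n)T(\boldsymbol n,\boldsymbol n')=P'_r(\boldsymbol n')$ for all $\boldsymbol n'$ and all $r>0$.*

*(iii) $\mathcal E$ simulates $\mathcal E'$.*

*(iv) For some gamma process prior on $G$, there is a simulator for which $(G,\widehat{\mathbf N})$ and $(G,\mathbf N')$ have the same law.*

*If these conditions fail, there is a $\kappa>0$, depending only on $c$ and the designs, such that under $G\sim\Gamma\mathrm P(G_0,1/c)$ every simulator satisfies*

$$
d_{\mathrm{TV}}\big\{(G,\widehat{\mathbf N}),(G,\mathbf N')\big\}\ge1-2e^{-\kappa\gamma_0}.\tag{3}
$$

For two GNBP designs, (i) is weak supermajorization of the exposures, after padding with zeros. The equivalence of (ii) and (iv) says that knowing the prior and combining information across columns make no additional target attainable.

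#### 2.2.2 Moving exposure between two rows

Consider independent counts $n_1,n_2$ from one column, in rows with exposures $0<u\le v$. Moving all of the first exposure to the second row is straightforward:

$$
z\sim\mathrm{NB}(n_1,1-e^{-v})\quad\Longrightarrow\quad n_1+n_2+z\sim\mathrm{NB}\big(r,1-e^{-(u+v)}\big).\tag{4}
$$

A partial move is harder. The second row must grow at a rate that involves the unknown $r$, and it must end up independent of what remains of the first.

For $0\le s<u$, set

$$
p_1(s)=1-e^{-(u-s)},\qquad p_2(s)=1-e^{-(v+s)},\qquad \rho=p_1(s)/p_2(s)\le1.
$$

For integers $0\le x\le y$, let $w=1+\rho^{y-x}$ if $x<y$, and $w=1$ if $x=y$. To move an amount $s_0<u$, proceed as follows.

1. Sort the counts, setting $x=\min(n_1,n_2)$ and $y=\max(n_1,n_2)$.
2. As $s$ runs from $0$ to $s_0$, let the pair jump according to

$$
\begin{aligned}
(x,y)&\to(x-1,y+1)&&\text{at rate }\ \frac{x\,(1-\rho^{y-x+1})}{p_1(s)\,w},\\
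(x,y)&\to(x,y+1)&&\text{at rate }\ \frac{(y-x)(1-\rho^{y-x})}{w}.
\end{aligned}\tag{5}
$$

3. At time $s_0$, return $(x,y)$ with probability $1/w$, and $(y,x)$ otherwise.

For every $r>0$, the output consists of independent $\mathrm{NB}(r,p_1(s_0))$ and $\mathrm{NB}(r,p_2(s_0))$ counts. Each jump raises $y$ by one, so the number of jumps is at most the larger output count. The direction of the move enters through $\rho\le1$, which makes the rates nonnegative.

### 2.3 Other mixed Poisson processes

Hierarchies of completely random measures replace the gamma mixing inside the negative binomial distribution by another subordinator (Pandey and Dukkipati, 2016; Catalano and Del Sole, 2025). Let

$$
\psi(\theta)=b\theta+\int_0^\infty(1-e^{-\theta x})\,\Pi(dx)
$$

be its Laplace exponent, with drift $b\ge0$ and Lévy measure $\Pi$. Given $G$, the counts are independent, and a row of depth $\theta_j>0$ has

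$$
\mathbb E[z^{n_{jk}}\mid G]=\exp\{-r_k\psi(\theta_j(1-z))\}.
$$

Such a row misses atom $k$ with probability $e^{-r_k\psi(\theta_j)}$, so its exposure is $q_j=\psi(\theta_j)$. Tail sums are defined as before, with $a=0$.

**Theorem 2.** *Suppose that $\Pi\ne0$. Condition (i) is necessary for one design to simulate another. It is sufficient for all pairs of two-row designs if and only if $\psi(\theta)=\beta_1\ln(1+\beta_2\theta)$ for some $\beta_1,\beta_2>0$.*

In particular, sufficiency fails for stable and inverse Gaussian mixing.

### 2.4 Fixed row sums

Now condition the rows of a GNBP matrix to have positive sums $\boldsymbol m=(m_1,\dots,m_J)$, and suppose that $\alpha=G(\Omega)$ is known. The parameters $p_j$ drop out, leaving the Dirichlet-multinomial PMF

$$
\prod_{j=1}^J\left\{\frac{m_j!}{(\alpha)_{m_j}}\prod_k\frac{(r_k)_{n_{jk}}}{n_{jk}!}\right\}.\tag{6}
$$

This is the sampling model of a hierarchical Dirichlet process with concentration $\alpha$ and shared distribution $G/\alpha$ (Teh et al., 2006). Write $\boldsymbol m\succeq_\alpha\boldsymbol m'$ if one simulator works for all discrete $G$ of mass $\alpha$. Say that $\boldsymbol m$ *covers* $\boldsymbol m'$ if there are disjoint subsets $S_1,\dots,S_{J'}$ of $\{1,\dots,J\}$ such that $\sum_{j\in S_i}m_j\ge m'_i$ for every $i$.

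**Theorem 3.** *Let $M=\sum_jm_j$ and $M'=\sum_im'_i$.*

*(a) If $\boldsymbol m$ covers $\boldsymbol m'$, then $\boldsymbol m\succeq_\alpha\boldsymbol m'$ for every $\alpha>0$.*

*(b) If $\boldsymbol m\succeq_\alpha\boldsymbol m'$ for some $\alpha>(2J)^M\{(J+1)M'\}^{M'}$, then $\boldsymbol m$ covers $\boldsymbol m'$.*

*(c) If $J=J'=2$ and $\boldsymbol m\succeq_\alpha\boldsymbol m'$ for some $\alpha>0$, then $\boldsymbol m$ covers $\boldsymbol m'$.*

For example, row sums $(2,2)$ cannot simulate row sums $(1,3)$ at any concentration.

### 2.5 Comparison

Table 1 collects the criteria.

**Table 1.** Necessary and sufficient conditions for simulation, with known row parameters.

| Model | Condition | Operations on rows |
|---|---|---|
| NBP | $a_\cdot\ge a'_\cdot$ | add, split, discard |
| BNBP | $r_\cdot\ge r'_\cdot$ | add, split, discard |
| GNBP | $t_d\ge t'_d$ for all $d$ | thin, move exposure from shorter to longer |
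| Fixed row sums, simulation required at every $\alpha$ | $\boldsymbol m$ covers $\boldsymbol m'$ | subsample, merge whole rows |

Although the GNBP and BNBP both accommodate overdispersion, they value replication differently. Under the BNBP, one sufficiently long row can replace any given collection of rows. Under the GNBP, one row cannot replace two, however short they are.

The GNBP criterion can be checked by sorting. In contrast, deciding whether $\boldsymbol m\succeq_\alpha\boldsymbol m'$ for every $\alpha$ is NP-complete, with the row sums written in binary. A covering is a certificate, and the target $(M/2,M/2)$ gives the partition problem of Karp (1972).

## 3 Gamma-Negative Binomial Process Designs

### 3.1 Background

If $\mathcal E$ simulates $\mathcal E'$, any decision rule based on $\mathbf N'$ can be applied to $\widehat{\mathbf N}$, with the same risk at every $G$. The Bayes risk under $\mathcal E$ is therefore no larger, whatever the prior and loss. This includes document categorization, since each category's training matrix can be simulated separately.

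If simulation fails, Section A.4 gives a zero-one loss whose Bayes risk under the gamma process prior is at most $e^{-\kappa\gamma_0}$ with $\mathcal E'$ and at least $1-e^{-\kappa\gamma_0}$ with $\mathcal E$.

### 3.2 Replicates and depth

The expected sum of row $j$ is $G(\Omega)\theta_j$, where $\theta_j=p_j/(1-p_j)$ is its depth.

**Corollary 1.** *Among GNBP designs with at most $J$ rows and total depth at most $\Theta$, the design with $J$ rows of depth $\Theta/J$ simulates all the others. It is the only design in this class that does so.*

*Proof.* Pad a competing design to $J$ rows with zeros. By Jensen's inequality, its average exposure is at most $q=\ln(1+\Theta/J)$. Its $J-d$ smallest exposures thus sum to at most $(J-d)q$, which is (i). Two designs that simulate each other have the same tail sums and hence coincide. ∎

**Corollary 2.** *A GNBP design with $J$ rows of parameter $p$ simulates one with $J'$ rows of parameter $p'$ if and only if $J\ge J'$ and $(1-p)^J\le(1-p')^{J'}$.*

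*Proof.* These are the cases $d=J$ and $d=0$ of (i). Conversely, they give $Jq(1-d/J)\ge J'q'(1-d/J')$ for $d\le J'$, and $t'_d=0$ for larger $d$. ∎

Thus twenty rows of depth 1 can be turned exactly into two independent rows of depth $2^{10}-1=1023$. They cannot be turned into twenty-one rows of any positive depths.

### 3.3 Additional rows

For general experiments, independent replication can create a Blackwell comparison that was absent before (Mu et al., 2021). This does not happen here.

**Corollary 3.** *For the designs of Theorem 1, whether $\mathcal E$ simulates $\mathcal E'$ is unaffected by appending the same rows to both, or by replicating both the same positive number of times.*

*Proof.* Let $\Lambda(x)=a+\sum_j\min(q_j,x)$ for $x\ge0$. Then

$$
\Lambda(x)=\min_{d\ge0}(t_d+dx),\qquad t_d=\max_{x\ge0}\{\Lambda(x)-dx\}.
$$

Hence (i) is equivalent to $\Lambda\ge\Lambda'$, and $\Lambda$ is additive when designs are stacked. ∎

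## 4 Conclusions

For known row parameters, we have determined when one GNBP random count matrix can be simulated from another, and have constructed the simulator. The resulting order is weak majorization of the exposures. It singles out gamma mixing among subordinators with jumps, and it makes balanced replication optimal without reference to a prior or a loss function. For fixed row sums, we have characterized simulation at large concentrations, and between two-row designs at every concentration. We have not determined the order for general fixed row sums at small concentrations.

---

# Supplementary Material

## A Gamma-Negative Binomial Process: Proofs

We first verify the two-row operations. We then prove (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) in Section A.2, (ii) ⇒ (i) in Section A.3, and (iv) ⇒ (ii) together with (3) in Section A.4.

### A.1 The two-row operations

With $p_1=1-e^{-u}$ and $p_2=1-e^{-v}$, the sum in (4) has generating function

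$$
\left(\frac{1-p_2}{1-p_2\zeta}\right)^r\left(\frac{1-p_1}{1-p_1\zeta\frac{1-p_2}{1-p_2\zeta}}\right)^r=\left(\frac{(1-p_1)(1-p_2)}{1-(p_1+p_2-p_1p_2)\zeta}\right)^r.
$$

This proves (4).

For the partial move, fix $r$ and let $f_q$ be the PMF of $\mathrm{NB}(r,1-e^{-q})$, with $f_q(-1)=0$. Direct calculation gives

$$
(r+n)f_q(n)=\frac{(n+1)f_q(n+1)}{1-e^{-q}},\tag{A.1}
$$

$$
\partial_qf_q(n)=(r+n-1)f_q(n-1)-(r+n)f_q(n).\tag{A.2}
$$

Put $F_s(x,y)=f_{u-s}(x)f_{v+s}(y)$. Then $F_s(y,x)=\rho^{y-x}F_s(x,y)$, so a sorted draw from $F_s$ has PMF $\pi_s=wF_s$ on $\{x\le y\}$.

Let $\phi$ be a symmetric, finitely supported function of two counts. By (A.2),

$$
\frac{d}{ds}\sum_{x\le y}\pi_s(x,y)\phi(x,y)=\sum_{x,y}F_s(x,y)H(x,y),\tag{A.3}
$$

where

$$
H(x,y)=(r+y)\{\phi(x,y+1)-\phi(x,y)\}-(r+x)\{\phi(x+1,y)-\phi(x,y)\}.
$$

The function $H$ is antisymmetric. The right side of (A.3) therefore equals

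$$
\sum_{x<y}(1-\rho^{y-x})F_s(x,y)H(x,y).
$$

Now regroup $H$ as

$$
H(x,y)=(r+x)\{\phi(x,y+1)-\phi(x+1,y)\}+(y-x)\{\phi(x,y+1)-\phi(x,y)\}.
$$

By (A.1), $(r+x)F_s(x,y)=(x+1)F_s(x+1,y)/p_1(s)$. Substituting this into the first term and renaming $x+1$ as $x$, we find that (A.3) equals

$$
\begin{aligned}
&\sum_{1\le x\le y}\pi_s(x,y)\,\frac{x(1-\rho^{y-x+1})}{p_1(s)w}\,\{\phi(x-1,y+1)-\phi(x,y)\}\\
&\quad+\sum_{x\le y}\pi_s(x,y)\,\frac{(y-x)(1-\rho^{y-x})}{w}\,\{\phi(x,y+1)-\phi(x,y)\}.
\end{aligned}
$$

Thus $\pi_s$ satisfies the forward equations of (5).

Every jump raises $y$. For each $Y$, the equations for the states $x\le y\le Y$ therefore form a closed finite linear system, with continuous coefficients on $[0,s_0]$. The state probabilities of the chain, killed when $y$ exceeds $Y$, solve the same system with the same initial values. By uniqueness they equal $\pi_s$ on these states. Since $\pi_{s_0}$ has total mass one, letting $Y\to\infty$ shows that the chain does not explode and has law $\pi_{s_0}$ at time $s_0$.

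Step 3 draws the order of the pair from its conditional distribution under $F_{s_0}$. The output thus has the product PMF $F_{s_0}$.

### A.2 Sufficiency of majorization

Assume (i). We first reduce to designs without Poisson rows. Taking $d$ large gives $b:=a-a'\ge0$. If $b=0$, we retain the Poisson entry unchanged.

If $b>0$, choose an integer $L\ge1$ such that $b/L$ is at most every $q_j$ and every $q'_j$. Split $n_0$ multinomially into independent Poisson counts with means $ra',rb/L,\dots,rb/L$. Retain the first as the target's Poisson entry. Use (1) to turn the others into negative binomial counts with exposure $b/L$.

The negative binomial exposures are now $q_1,\dots,q_J,b/L,\dots,b/L$, in nonincreasing order. For $d\le J$, their tail sum is $t_d-a'\ge t'_d-a'$. For $J<d\le J'$, it is at least

$$
t_J-a'-(d-J)\frac bL\ \ge\ t'_J-a'-\sum_{J<j\le d}q'_j\ =\ t'_d-a'.
$$

For the remaining $d$, the target has no negative binomial exposure left. We may therefore assume that $a=a'=0$.

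Pad both lists with zeros to a common positive length, where a row of exposure zero contains only zeros. Obtain $\boldsymbol q''$ from $\boldsymbol q'$ by adding $t_0-t'_0$ to its largest entry. Then $\boldsymbol q''$ has the same total as $\boldsymbol q$ and no larger tail sums, so it majorizes $\boldsymbol q$.

By the Hardy–Littlewood–Pólya lemma (Marshall et al., 2011, Lemma 2.B.1), $\boldsymbol q$ can be obtained from $\boldsymbol q''$ in finitely many steps, each replacing two coordinates by two numbers that lie between them and have the same sum. Reversed, and up to a permutation of rows, each step has the form

$$
(u,v)\mapsto(u-s,v+s),\qquad 0\le s\le u\le v.
$$

If $0<s<u$, we implement it by (5). If $s=u>0$, we use (4). These steps produce independent counts with exposures $\boldsymbol q''$.

Finally, binomial thinning with retention probability $(e^{q'}-1)/(e^{q}-1)$ lowers an exposure $q>0$ to any $q'\in[0,q]$. This follows from the generating function $\{1+(e^q-1)(1-\zeta)\}^{-r}$. Thinning the longest row yields $\boldsymbol q'$. No step depends on $r$, so (ii) holds.

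Given (ii), letting $r\to0$ shows that $T(\boldsymbol 0,\boldsymbol 0)=1$. Applying $T$ independently to the observed columns is therefore the same as applying it at every atom of $G$. Deleting the columns that become zero gives (iii). Since a gamma process is almost surely finite and discrete, (iii) implies (iv).

### A.3 Necessity of majorization

Assume (ii), and define

$$
D(\boldsymbol n)=n_0+\#\{j\ge1:n_j>0\}.
$$

By (2), $P_r(\boldsymbol n)$ is asymptotic to a positive multiple of $r^{D(\boldsymbol n)}$ as $r\to0$. If $T(\boldsymbol n,\boldsymbol n')>0$, the inequality $P_r(\boldsymbol n)T(\boldsymbol n,\boldsymbol n')\le P'_r(\boldsymbol n')$ thus forces $D(\boldsymbol n')\le D(\boldsymbol n)$. Consequently,

$$
P_r(D\le d)\le P'_r(D\le d)\qquad\text{for all }r>0,\ d\ge0.\tag{A.4}
$$

The event $D\le d$ occurs whenever the Poisson entry and all entries $j>d$ are zero. It requires that $n_0\le d$ and that at least $J-d$ of the other entries be zero. A union bound gives

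$$
e^{-rt_d}\le P_r(D\le d)\le2^J(1+ar)^d\,e^{-rt_d}.
$$

Combining these bounds for the two designs with (A.4), and letting $r\to\infty$, yields $t_d\ge t'_d$.

### A.4 Simulators under the gamma process prior

Suppose that (ii) fails. In this section, sums over columns exclude the zero column. Put

$$
\mu_{\boldsymbol n}(dr)=P_r(\boldsymbol n)\nu(dr),\qquad \lambda_{\boldsymbol n}=\mu_{\boldsymbol n}(0,\infty),\qquad \lambda=\sum_{\boldsymbol n}\lambda_{\boldsymbol n}=\ln(1+t_0/c),
$$

and define the primed quantities likewise.

**A separating score.** Let $\mathcal T$ be the set of nonnegative matrices, indexed by nonzero source and target columns, whose row sums are at most one. This set is convex and compact in the product topology. Since $\lambda<\infty$, dominated convergence shows that

$$
T\longmapsto\Big(\sum_{\boldsymbol n}P_{\bullet}(\boldsymbol n)T(\boldsymbol n,\boldsymbol n')\Big)_{\boldsymbol n'}
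$$

maps $\mathcal T$ continuously into the product space $\prod_{\boldsymbol n'}L^1(\nu)$.

The image does not contain $(P'_\bullet(\boldsymbol n'))_{\boldsymbol n'}$. If it did, the identities in (ii) would hold for nonzero $\boldsymbol n'$ and almost every $r$. They would then hold for every $r$, because $r\mapsto P_r$ is continuous in total variation. Sending the zero column and all unassigned probability to the zero column would give (ii).

We may therefore strictly separate this point from the compact convex image. A continuous linear functional on the product space involves finitely many coordinates, each through a bounded function. Hence there is a measurable score $g(r,\boldsymbol n')\in[-1,1]$, vanishing for all but finitely many $\boldsymbol n'$, such that

$$
A:=\sum_{\boldsymbol n'}\int g(r,\boldsymbol n')\,\mu'_{\boldsymbol n'}(dr)\ >\ B:=\sum_{\boldsymbol n}\lambda_{\boldsymbol n}V(\boldsymbol n),\tag{A.5}
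$$

where

$$
V(\boldsymbol n)=\max\Big\{0,\ \max_{\boldsymbol n'}\frac1{\lambda_{\boldsymbol n}}\int g(r,\boldsymbol n')\,\mu_{\boldsymbol n}(dr)\Big\}.
$$

Here $B$ is the maximum of the separating functional over the image of $\mathcal T$, computed row by row. None of these quantities depends on $G_0$.

Set $g(0,\cdot)=0$. For a labeled matrix $\mathbf M$, let $U(G,\mathbf M)$ be the sum of $g(G(\{\omega\}),\boldsymbol n')$ over its labeled columns $(\omega,\boldsymbol n')$.

**The score of the target.** By the marking theorem (Kingman, 1993), the triples $(\omega_k,r_k,\boldsymbol n'_{:k})$ form a Poisson process with intensity $G_0(d\omega)\nu(dr)P'_r(\boldsymbol n')$. Campbell's formulas and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give, for $0<z\le1$,

$$
\mathbb E\,U(G,\mathbf N')=\gamma_0A,\qquad \mathbb E\,e^{-zU(G,\mathbf N')}\le e^{\gamma_0(-zA+z^2\lambda')}.\tag{A.6}
$$

**The score of a simulator.** The marking theorem also shows that, given $\mathbf N$, the weights of the observed atoms are independent with laws $\mu_{\boldsymbol n_{:k}}/\lambda_{\boldsymbol n_{:k}}$. The unobserved atoms form an independent Poisson process. Conditioning further on $\widehat{\mathbf N}$ changes neither statement, because the simulator sees only $\mathbf N$.

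Since $G_0$ is continuous, a label that occurs in $\widehat{\mathbf N}$ but not in $\mathbf N$ almost surely has weight zero, and contributes nothing to $U$. Each observed label contributes a term in $[-1,1]$ with conditional mean at most $V(\boldsymbol n_{:k})$. Hence

$$
\mathbb E\big[e^{zU(G,\widehat{\mathbf N})}\mid\mathbf N,\widehat{\mathbf N}\big]\le\prod_{k:\,\boldsymbol n_{:k}\ne\boldsymbol 0}\{1+zV(\boldsymbol n_{:k})+z^2\}.
$$

Averaging over the Poisson process of observed columns gives

$$
\mathbb E\,U(G,\widehat{\mathbf N})\le\gamma_0B,\qquad \mathbb E\,e^{zU(G,\widehat{\mathbf N})}\le e^{\gamma_0(zB+z^2\lambda)}.\tag{A.7}
$$

By (A.5), the means in (A.6) and (A.7) differ. Thus (iv) fails for every $G_0$ and $c$.

Let $\delta=(A-B)/2$, choose $z\in(0,1]$ with $z\max(\lambda,\lambda')\le\delta/2$, and set $\kappa=z\delta/2$. By Markov's inequality, the event

$$
\{U\ge\gamma_0(A+B)/2\}
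$$

has probability at least $1-e^{-\kappa\gamma_0}$ for the target and at most $e^{-\kappa\gamma_0}$ for every simulator. This proves (3) and completes the proof of Theorem 1. Taking labeled matrices as actions, with loss one when this event fails, gives the decision problem of Section 3.1. ∎

## B Other Mixed Poisson Processes: Proofs

Taking $G=r\delta_\omega$ shows that simulation implies the existence of a stochastic matrix $T$ as in (ii). A single count at depth $\theta$ has generating function

$$
\exp\Big\{-r\psi(\theta)+r\sum_{i\ge1}w_iz^i\Big\},\qquad w_i=\frac{\theta^i|\psi^{(i)}(\theta)|}{i!}.
$$

Every $w_i$ is positive because $\Pi\ne0$. For $n\ge1$, the probability of the count $n$ is thus $e^{-r\psi(\theta)}$ times a polynomial in $r$ of degree $n$ with a simple zero at the origin. Section A.3 applies unchanged and proves necessity.

If $\psi(\theta)=\beta_1\ln(1+\beta_2\theta)$, the counts are negative binomial with dispersion parameter $\beta_1r$. Theorem 1 gives sufficiency after all exposures are divided by $\beta_1$.

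Conversely, suppose that (i) is sufficient for two-row designs. The polynomials for the counts 1 and 2 are positive multiples of $r$ and $r\{r+h(\theta)\}$, where

$$
h=-\psi''/(\psi')^2=(1/\psi')'>0.
$$

Fix $\theta>0$. For small $s>0$, define $\theta_\pm$ by $\psi(\theta_\pm)=\psi(\theta)\pm s$. By assumption, the depths $(\theta,\theta)$ simulate $(\theta_-,\theta_+)$. Both column PMFs have the factor $e^{-2r\psi(\theta)}$, which cancels in (ii).

The target columns $(1,2)$ and $(2,1)$ have polynomials proportional to $r^2\{r+h(\theta_+)\}$ and $r^2\{r+h(\theta_-)\}$. Suppose that a source column is sent to either with positive probability. Letting $r\to0$ shows that both its entries are positive, and letting $r\to\infty$ shows that their sum is at most three. It must be $(1,1)$, $(1,2)$ or $(2,1)$. Dividing (ii) by $r^2$ therefore gives

$$
r+h(\theta_\pm)=A_\pm+B_\pm\{r+h(\theta)\},\qquad A_\pm,B_\pm\ge0.
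$$

It follows that $B_\pm=1$ and $h(\theta_\pm)\ge h(\theta)$.

Every $\theta>0$ is thus a local minimum of the smooth function $h$. Hence $h$ is a positive constant, and $\psi'(\theta)=1/(h\theta+k)$ for some $k\ge0$. Integrability of $\psi'$ at zero excludes $k=0$. Since $\psi(0)=0$, we obtain $\psi(\theta)=h^{-1}\ln(1+h\theta/k)$. This proves Theorem 2. ∎

## C Fixed Row Sums: Proofs

### C.1 Sufficiency of covering

Under (6), the tokens of a row, listed in uniformly random order, are successive draws from a Pólya urn with initial weights $(r_k)$. Keeping an initial segment lowers the row sum to any desired value. It remains to show that two rows can be merged.

Let the rows be $\boldsymbol x$ and $\boldsymbol y$, with sums $m_1$ and $m_2$. We must continue the urn with weights $(r_k+x_k)$ for $m_2$ more draws. Represent it as two urns, with initial weights $(x_k)$ and $(r_k)$. At each step, choose an urn with probability proportional to its current total weight, then draw from and reinforce that urn. Their combined contents evolve as the required single urn.

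Choosing an urn requires only $\alpha$, $m_1$ and the earlier choices. Draws from the first urn require only $\boldsymbol x$. Draws from the second, of which there are at most $m_2$, can be read successively from the randomly ordered tokens of $\boldsymbol y$. Merging the rows in each $S_i$ and then subsampling proves Theorem 3(a).

### C.2 Necessity at large concentration

Fix a finite set of at least two atoms, and let their positive weights $\boldsymbol r$ vary subject to having sum $\alpha$. Write $P_{\boldsymbol r}$ and $P'_{\boldsymbol r}$ for the two PMFs (6). If a valid simulator sends a source matrix $\mathbf X$ to $\mathbf Y$ with probability $\tau>0$, then

$$
\tau P_{\boldsymbol r}(\mathbf X)\le P'_{\boldsymbol r}(\mathbf Y)\qquad\text{for all }\boldsymbol r.\tag{C.1}
$$

Let $r_k\to0$ while the other weights have positive limits. The order of vanishing of (6) is the number of rows containing atom $k$. Therefore

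$$
\text{each atom occupies no more rows of }\mathbf Y\text{ than of }\mathbf X.\tag{C.2}
$$

Use the atoms $0,1,\dots,J$, and let row $j$ of $\mathbf X$ consist entirely of atom $j$. There are at most $(J+1)^{M'}$ possible outputs, so some $\mathbf Y$ has $\tau\ge(J+1)^{-M'}$. By (C.2), atom 0 is absent from $\mathbf Y$, and each atom $k\ge1$ occupies at most one row. Let $y_k$ be its total count in $\mathbf Y$. If $y_k\le m_k$ for every $k$, the sets of atoms in the rows of $\mathbf Y$ give a covering.

Otherwise, choose $k$ with $y_k\ge m_k+1$. The hypothesis of (b) gives $\alpha>2$. Set $r_k=1$, and give each of the other $J$ atoms weight $(\alpha-1)/J$. Since $(r)_m/(\alpha)_m\ge(r/\alpha)^m$ for $r\le\alpha$,

$$
P_{\boldsymbol r}(\mathbf X)\ge(2J)^{-M}\alpha^{-m_k}.
$$

If atom $k$ lies in row $i$ of $\mathbf Y$, a union bound over its positions in the Pólya sequence gives

$$
P'_{\boldsymbol r}(\mathbf Y)\le\binom{m'_i}{y_k}\frac{y_k!}{(\alpha)_{y_k}}\le(M')^{M'}\alpha^{-m_k-1}.
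$$

Now (C.1) implies $\alpha\le(2J)^M\{(J+1)M'\}^{M'}$, contrary to the hypothesis. This proves Theorem 3(b).

### C.3 Necessity for two rows

Order the sums so that $m_1\le m_2$ and $m'_1\le m'_2$. We must show that $m'_1\le m_1$ and $m'_2\le m_2$.

First use $m'_1+1$ atoms, and consider a target matrix in which $m'_1$ of them occupy both rows. Some source matrix is sent to it with positive probability. By (C.2), these atoms occupy both source rows, so $m'_1\le m_1$.

Next use two atoms, with weights $r$ and $\alpha-r$. For $i=1,2$, let $\mathbf X_i$ be the source matrix in which the first atom fills row $i$ and the second fills the other row. Define the target matrices $\mathbf Y_1,\mathbf Y_2$ likewise. Both target rows are nonempty, so (C.2) forces each $\mathbf X_i$ to be sent to $\mathbf Y_1$ or $\mathbf Y_2$. Let $\tau_{il}$ be the probability that $\mathbf X_i$ is sent to $\mathbf Y_l$. Then $\tau_{i1}+\tau_{i2}=1$, and

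$$
\tau_{1l}P_{\boldsymbol r}(\mathbf X_1)+\tau_{2l}P_{\boldsymbol r}(\mathbf X_2)\le P'_{\boldsymbol r}(\mathbf Y_l).\tag{C.3}
$$

An atom of weight $\varepsilon\to0$ fills a row of sum $m$ with probability asymptotic to $\varepsilon\varphi(m)$, where $\varphi(m)=(m-1)!/(\alpha)_m$ is strictly decreasing in $m$. Take $l=2$ and $r\to0$ in (C.3), and then take $l=1$ and $r\to\alpha$. Since $\varphi(m_1)\ge\varphi(m_2)$, we obtain

$$
(\tau_{12}+\tau_{22})\,\varphi(m_2)\le\varphi(m'_2),\qquad(\tau_{11}+\tau_{21})\,\varphi(m_2)\le\varphi(m'_2).
$$

Adding gives $\varphi(m_2)\le\varphi(m'_2)$, and hence $m'_2\le m_2$. This proves Theorem 3(c). ∎
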